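# Which Forecasts Can Be Evaluated? A Characterization of Asymptotic Elicitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode is not elicitable, yet mode forecasts can be tested for rationality because the mode is a limit of elicitable functionals. We determine how far this idea reaches. On a convex class of distributions that is a countable union of compact convex sets, a real-valued forecast can be tested without knowledge of the forecaster's information if and only if its functional is such a limit. This happens exactly when the functional is of the first Baire class and its value at a mixture lies between its values at the components. No continuity of the functional is assumed, and the approximating expected losses can always be taken strictly convex. For continuous functionals of any dimension on any compact class, we show that forecasts can be compared by losses, to any given tolerance, exactly when a rival who misses by at least that tolerance cannot reproduce the track record of a truthful forecaster. The shortest prediction interval passes this test. A two-dimensional instrumental variables coefficient fails it.

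**J.E.L. Codes:** C12, C14, C53, D84

## 1 Introduction

A survey respondent who gives a point forecast summarizes a predictive distribution that the econometrician never sees, built from information that the econometrician does not have. If the summary is the mean or a quantile, this causes little trouble. These functionals are *elicitable*, meaning that they minimize an expected loss, and *identifiable*, meaning that they solve a moment condition. Many natural summaries are not elicitable. Examples are the mode (Heinrich, 2014; Heinrich-Mertsching and Fissler, 2022), the shortest prediction interval (Brehmer and Gneiting, 2021), and the variance and Expected Shortfall (Gneiting, 2011).

Dimitriadis, Patton and Schmidt (2019), henceforth DPS, found a way around this obstacle for the mode. They write it as a limit of elicitable and identifiable functionals, call it *asymptotically* elicitable and identifiable, and build a rationality test on the approximating moment conditions. They suggest that the idea may serve for other functionals. This raises two questions. Which functionals are asymptotically elicitable? And if a functional is not, could its forecasts be tested by some other method?

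Our main result, Theorem 2.3, answers both questions for real-valued functionals on convex classes. Testability, asymptotic identifiability and asymptotic elicitability are the same property. A functional has it if and only if two conditions hold. First, its value at a mixture of two distributions lies between its values at the two components, a property known as *betweenness* (Dekel, 1986; Chew, 1989). Second, it is a pointwise limit of continuous functionals. Thus the approach of DPS is universal on these classes: whatever can be tested at all can be tested with a drifting sequence of moment conditions. For outcomes with finitely many values, betweenness alone is necessary and sufficient.

There are two difficulties in the proof. Betweenness concerns mixtures of two distributions, while unobserved information produces mixtures of a continuum, and without continuity the one does not obviously control the other. Also, the sublevel and superlevel sets of the functional may be dense in one another's closures, so no hyperplane need separate them. We show that betweenness extends to all mixtures for functionals of the first Baire class. We then construct, for all thresholds simultaneously, an ordered family of moment functions.

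We also go beyond convex classes and beyond one dimension, for continuous functionals. Proposition 2.5 characterizes testability on nonconvex classes, such as the unimodal densities. Theorem 3.2 characterizes when forecasts of any dimension can be compared by losses, and shows that losses are then nearly optimal among all ways of ranking separate track records. We give explicit losses for the shortest prediction interval, whose comparison has been a long-standing difficulty (Askanazi et al., 2018; Fissler et al., 2021).

Our paper is related to the literature on convex level sets. Osband (1985) showed that they are necessary for elicitability. Lambert et al. (2008) and Steinwart et al. (2014) proved sufficiency for real-valued functionals that are continuous and nowhere locally constant, and Finocchiaro and Frongillo (2018) obtained convex losses for finite outcome spaces. Weber (2006) and Delbaen et al. (2016) treat monotone, translation equivariant risk measures. Theorem 2.3 needs none of these assumptions, and identifies what survives without them. Mathematically, it is the analogue, for functions with betweenness, of two theorems on affine functions of the first Baire class: Choquet's barycentric formula and Mokobodzki's approximation theorem (see Phelps, 2001; Lukeš et al., 2010). To our knowledge this analogue is new. The link between consistent tests and $F_\sigma$ sets follows Dembo and Peres (1994). Theorem 3.2 combines the duality between incentives and undetectable deviations (Rochet, 1987; Rahman, 2024) with the minimax theory of testing convex hypotheses (Birgé, 1984; Goldenshluger et al., 2015).

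Section 2 treats real-valued forecasts, Section 3 treats vector-valued forecasts, and Section 4 concludes. All proofs are in the supplement.

## 2 Eliciting and Evaluating Real-Valued Forecasts

### 2.1 Asymptotic Elicitability and Rationality Tests

The outcome takes values in a Polish space $\mathcal Y$, and distributions carry the topology of weak convergence. For a bounded measurable $v$ we write $v(P)=\int v\,dP$, and similarly $S(x,P)=\int S(x,y)\,P(dy)$. We consider a class
$$\mathcal P=\bigcup_{n\ge1}\mathcal K_n,\qquad \mathcal K_1\subseteq\mathcal K_2\subseteq\cdots\ \text{ compact},$$
and a functional $\Gamma:\mathcal P\to\mathbb R$. Examples of such classes, with each $\mathcal K_n$ convex, are all compactly supported distributions on $\mathbb R$, all distributions with a finite second moment, and all bounded densities on $[0,1]$.

Some regularity is needed for asymptotic elicitability to have content. Let $\kappa:\mathcal P\to[0,1)$ be injective. Then $\Gamma_n=(\lfloor n\Gamma\rfloor+\kappa)/n$ is within $1/n$ of $\Gamma$ and reveals the whole distribution, so a strictly proper scoring rule elicits it. Without regularity, therefore, every functional would qualify. (Frongillo and Kash, 2021, discuss this encoding device.) We rule it out by requiring continuous losses, as are the Gaussian kernel losses of DPS.

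**Definition 2.1.** $\Gamma$ is *asymptotically elicitable* if there are compact intervals $I_n$, functionals $\Gamma_n:\mathcal K_n\to I_n$, and bounded continuous functions $S_n$ on $I_n\times\mathcal Y$ such that

1. $\Gamma_n(P)\to\Gamma(P)$ for every $P\in\mathcal P$, and
2. $\Gamma_n(P)$ is the unique minimizer of $S_n(\cdot,P)$ for every $P\in\mathcal K_n$.

It is *asymptotically identifiable* if instead $\Gamma_n(P)$ is the unique zero of $V_n(\cdot,P)$, for bounded continuous functions $V_n$ on $I_n\times\mathcal Y$.

If $\mathcal P$ is compact we may take $\mathcal K_n=\mathcal P$, and this is the definition of DPS with continuous losses and identification functions.

We next define testability without reference to losses or moments. An *environment* is a distribution of a pair $(F,X)$ on $\mathcal K_m\times\mathbb R$, for some $m$. Here $F$ is the conditional distribution of the outcome given the forecaster's information, and $X$ is her forecast. The triples $(F_t,X_t,Y_{t+1})$ are i.i.d., and $Y_{t+1}$ has distribution $F_t$ given $(F_t,X_t)$. The econometrician observes $(X_t,Y_{t+1})$ for $t\le T$. The forecast is rational if $X=\Gamma(F)$ a.s.

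**Definition 2.2.** $\Gamma$ is *testable* if for every $\varepsilon>0$ there are randomized tests whose rejection probability, as $T\to\infty$, tends to zero in every environment satisfying
$$\mathbb H_0:\ X\ge\Gamma(F)\ \text{ a.s.},$$
and tends to one in every environment satisfying
$$\mathbb H_A:\ X\le\Gamma(F)-\varepsilon\ \text{ a.s.}$$
A test is *regular* if, for fixed forecasts, it is a continuous function of the outcomes.

Applying the same tests to $X-\varepsilon$ and reversing the decision detects forecasts that are too high. The two tests together form a rationality test with power against a bias of either sign.

The tolerance $\varepsilon$ cannot be dropped. Let $\Gamma$ be the lower endpoint of the support, let $X=0$, and let $F=\delta_U$ with $U$ uniform on $(0,1]$. This forecaster is always too low, but her data are those of a rational forecaster with no information.

### 2.2 The Characterization

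We say that $\Gamma$ satisfies *betweenness* if
$$\min\{\Gamma(P),\Gamma(Q)\}\le\Gamma(\lambda P+(1-\lambda)Q)\le\max\{\Gamma(P),\Gamma(Q)\}$$
for all $P,Q\in\mathcal P$ and $\lambda\in(0,1)$. A real function on a metrizable space is of the *first Baire class* if it is a pointwise limit of continuous functions. Equivalently, the sets $\{\Gamma<q\}$ and $\{\Gamma>q\}$ are $F_\sigma$ for all $q$ (Kechris, 1995, Section 24.B).

**Theorem 2.3.** *Let every $\mathcal K_n$ be convex, and let $\Gamma:\mathcal P\to\mathbb R$ be arbitrary. The following are equivalent.*

*(a) $\Gamma$ is testable by regular tests.*

*(b) $\Gamma$ is asymptotically identifiable.*

*(c) $\Gamma$ is asymptotically elicitable.*

*(d) $\Gamma$ satisfies betweenness and is of the first Baire class on every $\mathcal K_n$.*

*(e) $\Gamma$ satisfies betweenness, and there are no $a<b$, $n$, and nonempty closed convex $C\subseteq\mathcal K_n$ such that $\{\Gamma\le a\}\cap C$ and $\{\Gamma\ge b\}\cap C$ are both dense in $C$.*

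*When these hold, $V_n$ and $S_n$ can be chosen so that $V_n(\cdot,P)$ is strictly increasing and $S_n(\cdot,P)$ is strictly convex for all $P\in\mathcal K_n$.*

*If each $\mathcal K_n$ is a uniformly integrable set of densities with respect to a fixed finite measure, the word "regular" can be omitted from (a).*

For bounded densities, the last statement removes all smoothness requirements from both the functional and the test. If any procedure can detect biased forecasts, then the functional is a limit of elicitable ones, and the tests can be based on sample averages of $V_n$.

When $\mathcal K_n$ consists of all distributions on $[-n,n]$, the function $V_n(\cdot,y)$ is increasing for each $y\in[-n,n]$. Truncating the outcome to $[-n,n]$ then makes $\Gamma_n$ elicitable on the class of all distributions, by a loss that is convex in the forecast.

**Corollary 2.4.** *Let every $\mathcal K_n$ be convex. Suppose that every $\mathcal K_n$ is finite-dimensional, or that $\Gamma$ is lower or upper semicontinuous on every $\mathcal K_n$. Then conditions (a)–(e) hold if and only if $\Gamma$ satisfies betweenness.*

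The corollary covers the following lower semicontinuous functionals, each of which has betweenness:

- the upper endpoint of the support, on compactly supported distributions;
- the lower $\alpha$-quantile, on the same class, whether or not the quantile is unique;
- the smallest mode, on concave densities on $[0,1]$, including those with flat tops.

On the negative side, the variance and Expected Shortfall do not have convex level sets, so no limiting argument can rescue them. The same is true of the compromise $\beta\,\mathrm{Mean}+(1-\beta)\,\mathrm{Median}$, $0<\beta<1$, which DPS show is not elicitable. To see this, take a compactly supported $Q$ at which the compromise is zero but the mean is not. The compromise is also zero at $\delta_0$, but it is nonzero at $\frac23\delta_0+\frac13Q$.

Borel measurability cannot replace the first Baire class in (d). The total mass of the atoms of a distribution on $[0,1]$ is Borel and affine. It violates (e), because finitely supported distributions and atomless distributions are both dense. This is Choquet's classical example.

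### 2.3 Nonconvex Classes

The unimodal densities do not form a convex class, so a mixture of predictive distributions may leave $\mathcal P$. For continuous functionals, betweenness is then replaced by a condition on convex hulls.

**Proposition 2.5.** *Let the $\mathcal K_n$ be compact but not necessarily convex, and let $\Gamma$ be continuous on each of them. The following are equivalent.*

*(a) $\Gamma$ is testable.*

*(b) For all $n$ and $a<b$, the closed convex hulls of $\{\Gamma\le a\}\cap\mathcal K_n$ and $\{\Gamma\ge b\}\cap\mathcal K_n$ are disjoint.*

*(c) $\Gamma$ is asymptotically identifiable, with $\Gamma_n\to\Gamma$ uniformly on every $\mathcal K_m$, and with $V_n(x,P)$ having the sign of $x-\Gamma_n(P)$.*

*These conditions imply that $\Gamma$ is asymptotically elicitable.*

For example, let each $\mathcal K_n$ be a $C^1$-compact set of densities with $f'>0$ to the left of the mode and $f'<0$ to its right. The mode satisfies (b), because $f'((a+b)/2)$ is negative on one hull and positive on the other.

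## 3 Evaluating Vector-Valued Forecasts

In two or more dimensions, convergence of the minimizers is too weak a requirement, even with continuous losses. For distributions on $[0,1]$, the pair $(\mathrm{Variance},\mathrm{Mean}/n)$ is elicitable and converges to $(\mathrm{Variance},0)$. The minimizer stores the mean in a vanishing coordinate, and the exact limiting report need not score well. For comparing forecasts, the truthful report itself should win.

In this section $\mathcal K$ is any compact class of distributions, $(\mathsf A,d)$ is a compact metric space of reports, and $\Gamma:\mathcal K\to\mathsf A$ is continuous.

**Definition 3.1.** $\Gamma$ is *asymptotically comparable* if for every $\varepsilon>0$ there is a bounded measurable loss $S$ such that
$$S(\Gamma(P),P)<S(x,P)\qquad\text{whenever } P\in\mathcal K \text{ and } d(x,\Gamma(P))\ge\varepsilon. \tag{3.1}$$

Every minimizer of such a loss is within $\varepsilon$ of $\Gamma(P)$. The kernel losses of DPS satisfy (3.1) for the mode in any dimension, on any class of uniformly continuous densities with unique maximizers that is compact in the supremum norm. Indeed, the smoothed densities converge uniformly over the class.

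### 3.1 Mimicking a Truthful Forecaster

Let $\Pi_\varepsilon$ be the set of distributions of pairs $(F,X')$ on $\mathcal K\times\mathsf A$ with $d(X',\Gamma(F))\ge\varepsilon$ a.s. For $\pi\in\Pi_\varepsilon$, draw $(F,X')$ from $\pi$, draw $Y$ from $F$, and set $X=\Gamma(F)$. Thus $X$ is a truthful forecast and $X'$ is a rival who always misses by at least $\varepsilon$.

Let $\mu_\pi$ and $\mu'_\pi$ be the distributions of $(X,Y)$ and $(X',Y)$. The rival *mimics* if $\mu_\pi=\mu'_\pi$. We measure how closely this can be approached by the Hellinger affinity
$$\rho_\varepsilon=\sup_{\pi\in\Pi_\varepsilon}\int\sqrt{d\mu_\pi\,d\mu'_\pi}.$$
We consider only those $\varepsilon$ for which $\Pi_\varepsilon$ is nonempty, since (3.1) is vacuous otherwise.

**Theorem 3.2.**

*(a) $\Gamma$ is asymptotically comparable if and only if no $\Pi_\varepsilon$ contains a mimicking rival. Equivalently, $\rho_\varepsilon<1$ for every $\varepsilon$.*

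*(b) For every $r>\rho_\varepsilon$ there is a bounded continuous loss $S$ with the following property. Let $(\mathcal F_t)$ be any filtration to which the outcomes are adapted, let $Y_{t+1}$ have conditional distribution $F_t\in\mathcal K$ given $\mathcal F_t$, and let $X_t=\Gamma(F_t)$. If $X'_t$ is $\mathcal F_t$-measurable and $d(X'_t,X_t)\ge\varepsilon$ for all $t$, then*
$$\mathbb P\Big(\sum_{t=1}^TS(X_t,Y_{t+1})\ge\sum_{t=1}^TS(X'_t,Y_{t+1})\Big)\le r^T .$$

*(c) Suppose we see two independent records of $T$ i.i.d. observations, one from $\mu_\pi$ and one from $\mu'_\pi$, and must say which is the truthful one. Choosing the record with the lower total loss $S$ errs with probability at most $r^{2T}$, for every $\pi\in\Pi_\varepsilon$. Every rule errs with probability at least $\rho_\varepsilon^{4T}/4$ for some $\pi\in\Pi_\varepsilon$ and some ordering of the records.*

Hence any criterion that depends only on the joint distribution of forecast and outcome, and strictly prefers the truth to these rivals, can be replaced by an average loss. By (c), the replacement costs at most a factor of two in the error exponent.

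### 3.2 Two Applications

The first application gives a family of functionals that can be compared although they are in general not elicitable. Let $c:\mathsf A\to\mathbb R$ be continuous. Let $g$ be bounded and measurable, with $g(x,P)$ jointly continuous on $\mathsf A\times\mathcal K$.

**Proposition 3.3.** *Suppose that $\Gamma(P)$ is the unique minimizer of $c(x)$ subject to $g(x,P)\ge0$. Then for every $\varepsilon>0$, the loss*
$$S_n(x,y)=-e^{-n\,c(x)}\{g(x,y)+1/n\}$$
*satisfies (3.1) for all large $n$.*

In particular, consider the shortest interval with coverage $\alpha$, on any compact class of atomless distributions on which it is unique and continuous. It is asymptotically comparable through
$$S_n([a,b],y)=-e^{-n(b-a)}\big(\mathbb 1_{\{a\le y\le b\}}-\alpha+1/n\big).$$
Under the same conditions the proposition covers minimum-volume ellipsoids, and a portfolio that minimizes Value-at-Risk reported together with that minimum. These losses weight the shortest intervals very heavily, and we make no claim that they are efficient.

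The second application shows that convex level sets, and even exact identifiability, are not enough in two dimensions. We identify $\mathbb R^2$ with $\mathbb C$. For an outcome $(U,W)\in\mathbb C^2$, let
$$\Gamma(P)=\mathbb E_P[U]\,/\,\mathbb E_P[W].$$
This functional solves two real linear moment conditions with a nonsymmetric Jacobian, as does the coefficient in a just-identified instrumental variables regression.

**Proposition 3.4.** *There is a compact convex class of distributions on five points on which this functional is continuous and identifiable, but not asymptotically comparable. A mimicking rival exists in an environment with six equally likely states.*

## 4 Conclusion

DPS introduced asymptotic elicitability to deal with one functional. We have shown that, for real-valued functionals on convex classes, it is exactly the condition under which rationality can be tested, and that it reduces to betweenness together with a weak regularity condition. For continuous functionals of any dimension, the corresponding condition for comparing forecasts is that a truthful record cannot be mimicked.

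Our results have limits. All of them use compactness, or an exhaustion by compact sets. We do not treat discontinuous functionals on nonconvex classes or in several dimensions. The tests in Theorem 2.3 are consistent but come with no rate. Computing $\rho_\varepsilon$ for the shortest interval would show how much data its comparison really needs.

## References

Askanazi, R., Diebold, F. X., Schorfheide, F. and Shin, M. (2018). On the comparison of interval forecasts. *Journal of Time Series Analysis*, 39.

Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics*, 3.

Brehmer, J. R. and Gneiting, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 27.

Chew, S. H. (1989). Axiomatic utility theories with the betweenness property. *Annals of Operations Research*, 19.

Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. *Journal of Economic Theory*, 40.

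Delbaen, F., Bellini, F., Bignozzi, V. and Ziegel, J. F. (2016). Risk measures with the CxLS property. *Finance and Stochastics*, 20.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22.

Dimitriadis, T., Patton, A. J. and Schmidt, P. W. (2019). Testing forecast rationality for measures of central tendency. arXiv:1910.12545.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39.

Finocchiaro, J. and Frongillo, R. (2018). Convex elicitation of continuous properties. *Advances in Neural Information Processing Systems*, 31.

Fissler, T., Frongillo, R., Hlavinová, J. and Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics*, 15.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika*, 108.

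Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9.

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika*, 101.

Heinrich-Mertsching, C. and Fissler, T. (2022). Is the mode elicitable relative to unimodal distributions? *Biometrika*, 109.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lambert, N. S., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*.

Lukeš, J., Malý, J., Netuka, I. and Spurný, J. (2010). *Integral Representation Theory*. De Gruyter.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

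Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer.

Rahman, D. (2024). Detecting profitable deviations. *Journal of Mathematical Economics*.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16.

Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties. *JMLR Workshop and Conference Proceedings*, 35.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16.

---

# Supplementary Material

Section S.1 proves the results of the paper. It draws on three lemmas, which are stated and proved independently in Section S.2.

Throughout, finite signed measures on $\mathcal Y$ carry the locally convex topology generated by the space $C_b$ of bounded continuous functions. A probability measure $\nu$ on a compact convex class $\mathcal K$ has a barycenter $\bar\nu=\int P\,\nu(dP)\in\mathcal K$. The closed convex hull of a compact class is compact, by tightness, and equals the set of barycenters of probability measures on that class (Phelps, 2001, Proposition 1.2). We also use that $(x,P)\mapsto h(x,P)$ is jointly continuous when $h$ is bounded and continuous.

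## S.1 Proofs

### Proof of Theorem 2.3

Lemma S.1 shows that (d) and (e) are equivalent.

**(b) or (c) implies (d).** Each $\Gamma_n$ has a closed graph and takes values in a compact interval, so it is continuous. Its level sets are convex, because $S_n(x,P)$ and $V_n(x,P)$ are affine in $P$. A continuous function on a segment whose level sets are intervals is monotone, by the intermediate value theorem. So $\Gamma_n$ satisfies betweenness on $\mathcal K_n$. Both parts of (d) follow by letting $n\to\infty$.

**(d) implies (b) and (c).** For each dyadic rational $q$, the sets $\{\Gamma<q\}$ and $\{\Gamma>q\}$ are countable unions of compact subsets of the $\mathcal K_m$. Hence there are compact sets $D^-_{q,n},D^+_{q,n}\subseteq\mathcal K_n$, increasing in $n$, with
$$\bigcup_nD^-_{q,n}=\{\Gamma<q\},\qquad \bigcup_nD^+_{q,n}=\{\Gamma>q\}.$$

Fix $n$, and let $t_1<\dots<t_k$ be the multiples of $2^{-n}$ in $[-n,n]$. Put
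$$A_j=\overline{\mathrm{conv}}\,D^-_{t_j,\,n},\qquad B_j=\overline{\mathrm{conv}}\,D^+_{t_j+2^{-n},\,n}.$$
By Lemma S.2, $\Gamma\le t_j$ on $A_j$ and $\Gamma\ge t_j+2^{-n}$ on $B_j$. Lemma S.3 then gives $v_1,\dots,v_k\in C_b$ with $v_j>0$ on $A_j$, $v_j<0$ on $B_j$, and $v_1<\dots<v_k$ on $\mathcal K_n$.

Set $V_n(t_j,y)=v_j(y)$. Interpolate linearly between the $t_j$, and continue with slope one outside $[t_1,t_k]$. By compactness of $\mathcal K_n$, there is $s_n>0$ such that $V_n(\cdot,P)$ has slope at least $s_n$ everywhere, for all $P\in\mathcal K_n$. So $V_n(\cdot,P)$ has a unique zero $\Gamma_n(P)$. With $M_n=\max_j\|v_j\|_\infty$, this zero lies in $I_n=[-n-M_n,\,n+M_n]$. It is also the unique minimizer of the strictly convex function $S_n(\cdot,P)$, where $S_n(x,y)=\int_0^xV_n(u,y)\,du$.

To prove convergence, fix $P$ and dyadic rationals $q<\Gamma(P)<r$. For all large $n$, both $r$ and $q-2^{-n}$ are grid points, and $P\in D^-_{r,n}\cap D^+_{q,n}$. Then
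$$V_n(q-2^{-n},P)<0<V_n(r,P),$$
so $q-2^{-n}<\Gamma_n(P)<r$. Thus $\Gamma_n(P)\to\Gamma(P)$.

**(d) implies (a).** Fix a partition of $\mathbb R$ into half-open intervals of length $\varepsilon/3$. Let $J=[c,c+\varepsilon/3)$ be the one containing $X_1$, and let $N$ be the number of $t\in\{2,\dots,T\}$ with $X_t\in J$. Choose $n=n(N)\to\infty$ so slowly that $M_n/(s_n\sqrt N)\to0$. For $N\ge1$ define
$$Z_T=\frac1{s_nN}\sum_{t\ge2:\ X_t\in J}V_n(c+2\varepsilon/3,\,Y_{t+1}).$$
Reject with probability $h(Z_T)$, where $h:\mathbb R\to[0,1]$ is continuous, equals one on $(-\infty,-\varepsilon/6]$, and equals zero on $[\varepsilon/6,\infty)$. Do not reject if $N=0$. This test is regular.

Condition on $X_1$. Almost surely $\mathbb P(X\in J)>0$, so $N\to\infty$. Given which periods are selected, the selected outcomes are i.i.d. from the barycenter $Q$ of the distribution of $F$ given $X\in J$. The conditional variance of $Z_T$ is at most $M_n^2/(s_n^2N)\to0$. Its conditional mean is $V_n(c+2\varepsilon/3,Q)/s_n$.

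Under $\mathbb H_0$, we have $\Gamma(F)\le c+\varepsilon/3$ a.s. on $\{X\in J\}$, so $\Gamma(Q)\le c+\varepsilon/3$ by Lemma S.2. Since $\Gamma_n(Q)\to\Gamma(Q)$ and the slope is at least $s_n$, the conditional mean has limit inferior at least $\varepsilon/3$. Under $\mathbb H_A$, Lemma S.2 gives $\Gamma(Q)\ge c+\varepsilon$, and the conditional mean has limit superior at most $-\varepsilon/3$. Chebyshev's inequality and dominated convergence give the required limits.

**(a) implies (e).** Let $R=\lambda P+(1-\lambda)Q$, and let the forecast be a constant $x$. An informed forecaster has $F=P$ or $F=Q$, with probabilities $\lambda$ and $1-\lambda$. An uninformed forecaster has $F=R$. The two generate the same data distribution.

If $\Gamma(R)>\max\{\Gamma(P),\Gamma(Q)\}$, let $x$ be this maximum. The informed forecaster then satisfies $\mathbb H_0$, and the uninformed one satisfies $\mathbb H_A$ for small $\varepsilon$. If $\Gamma(R)<\min\{\Gamma(P),\Gamma(Q)\}$, take $x=\Gamma(R)$, and the roles are reversed. Either case contradicts testability, so betweenness holds.

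Next fix $n$ and $a<b$. Let $p_T(P)$ be the rejection probability of the test for $\varepsilon=b-a$ when $X=a$ and $F=P$. Regularity makes $p_T$ continuous. Within $\mathcal K_n$,
$$\{\Gamma\le a\}\subseteq\bigcup_N\bigcap_{T\ge N}\{p_T\le\tfrac12\}\subseteq\{\Gamma<b\},$$
$$\{\Gamma\ge b\}\subseteq\bigcup_N\bigcap_{T\ge N}\{p_T\ge\tfrac12\}\subseteq\{\Gamma>a\}.$$
Taking unions over rational $a<b$ shows that all sets $\{\Gamma<q\}$ and $\{\Gamma>q\}$ are $F_\sigma$. This gives (d), and hence (e).

Finally, suppose that $\mathcal K_n$ is a uniformly integrable set of densities and that the tests are arbitrary. Then $p_T$ is continuous in the $L^1$ norm, so $\{\Gamma\le a\}$ and $\{\Gamma\ge b\}$ are $G_\delta$ for that norm. By the Dunford–Pettis theorem, $\mathcal K_n$ is $\sigma(L^1,L^\infty)$-compact, so this topology agrees on $\mathcal K_n$ with weak convergence.

Let $C\subseteq\mathcal K_n$ be nonempty, closed and convex. It is complete in norm. The sets $\{\Gamma\le a\}\cap C$ and $\{\Gamma\ge b\}\cap C$ are convex by betweenness. If both were dense in $C$, both would be norm dense by Mazur's theorem. They are disjoint $G_\delta$ sets, so this would contradict Baire's theorem. Hence (e) holds. ∎

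### Proof of Corollary 2.4

A dense convex subset of a finite-dimensional convex set contains its relative interior. Two such subsets cannot be disjoint, so betweenness implies (e). Semicontinuous functions on a metrizable space are of the first Baire class, so in that case betweenness implies (d). ∎

### Proof of Proposition 2.5

**(a) implies (b).** A common point of the two hulls is the barycenter of a measure on $\{\Gamma\le a\}\cap\mathcal K_n$ and of a measure on $\{\Gamma\ge b\}\cap\mathcal K_n$. With $X=a$, these give a null and an alternative with the same data distribution.

**(b) implies (c).** Let $t_1<\dots<t_k$ be consecutive multiples of $2^{-n}$ extending at least two steps beyond $[-n,n]\cup\Gamma(\mathcal K_n)$ on each side. By strict separation, there are $v_j\in C_b$ such that, for $P\in\mathcal K_n$,
$$v_j(P)\ge1\ \text{ if }\Gamma(P)\le t_j,\qquad v_j(P)\le-1\ \text{ if }\Gamma(P)\ge t_j+2^{-n}.$$
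Let $V_n$ be their linear interpolation on $I_n=[t_1,t_k]$.

If $t_i\le\Gamma(P)<t_{i+1}$, then $v_j(P)<0$ for $j<i$ and $v_j(P)>0$ for $j>i$. Whatever the sign of $v_i(P)$, the function $V_n(\cdot,P)$ has exactly one zero. This zero lies in $(t_{i-1},t_{i+1})$, and the sign changes there from negative to positive. This proves (c). Integrating $V_n$ in $x$ gives asymptotic elicitability.

**(c) implies (b).** Suppose that both sets in (b) are nonempty. For large $l$, the continuous affine function $V_l((a+b)/2,\cdot)$ is positive on the first and negative on the second. Both sets are compact, so their closed convex hulls are disjoint.

**(b) implies (a).** Use the test from the proof of Theorem 2.3, with $Z_T$ the average of $v_j(Y_{t+1})$ over the selected periods. Here $v_j$ belongs to stage $n(N)$, and $[t_j,t_j+2^{-n}]\subseteq[c+\varepsilon/3,c+\varepsilon]$. Such a $j$ exists for large $n$; if there is none, do not reject. Let $n(N)\to\infty$ so slowly that $\max_j\|v_j\|_\infty/\sqrt N\to0$. The conditional variance of $Z_T$ vanishes. Its conditional mean is eventually at least $1$ under $\mathbb H_0$ and at most $-1$ under $\mathbb H_A$. ∎

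### Proof of Theorem 3.2

The set $\Pi_\varepsilon$ consists of all probability measures on a compact set, so it is compact and convex. For bounded continuous $S$ put
$$\Phi(S,\pi)=\tfrac12\int e^{S}d\mu_\pi+\tfrac12\int e^{-S}d\mu'_\pi .$$
This is convex in $S$, and affine and continuous in $\pi$.

We first show that $\inf_S\Phi(S,\pi)=\int\sqrt{d\mu_\pi d\mu'_\pi}$. Let $p,p'$ be the densities with respect to $\mu_\pi+\mu'_\pi$. The inequality $e^Sp+e^{-S}p'\ge2\sqrt{pp'}$ gives one direction. For the other, truncate $\frac12\log(p'/p)$ to $[-M,M]$. For this function, $e^Sp+e^{-S}p'$ is at most $p+p'$ and tends to $2\sqrt{pp'}$ as $M\to\infty$. Each truncation can be approximated in $L^1(\mu_\pi+\mu'_\pi)$ by continuous functions with the same bound, which proves the claim.

The affinity is therefore upper semicontinuous in $\pi$, and $\rho_\varepsilon$ is attained at some $\pi^*$. The minimax theorem of Fan (1953) applies to a function that is convex in one argument, and concave and continuous in another that ranges over a compact convex set. It gives
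$$\inf_S\max_\pi\Phi(S,\pi)=\rho_\varepsilon .$$
Given $r>\rho_\varepsilon$, choose $S$ with $\Phi(S,\pi)\le r$ for all $\pi$. Taking $\pi$ to be a point mass yields
$$\tfrac12\,\mathbb E_P\big[e^{S(\Gamma(P),Y)}+e^{-S(x,Y)}\big]\le r\qquad\text{whenever } d(x,\Gamma(P))\ge\varepsilon. \tag{S.1}$$

(a) If (3.1) holds, then $\int S\,d\mu_\pi<\int S\,d\mu'_\pi$ for every $\pi\in\Pi_\varepsilon$, so no rival mimics. If no rival mimics, then $\mu_{\pi^*}\neq\mu'_{\pi^*}$, so $\rho_\varepsilon<1$. If $\rho_\varepsilon<1$, take $r<1$ in (S.1). The inequality $e^u\ge1+u$ then gives (3.1).

(b) By (S.1) and the inequality between arithmetic and geometric means,
$$\mathbb E\Big[\exp\big\{\tfrac12S(X_t,Y_{t+1})-\tfrac12S(X'_t,Y_{t+1})\big\}\,\Big|\,\mathcal F_t\Big]\le r .$$
Iterate the conditional expectations and apply Markov's inequality.

(c) By independence and Markov's inequality, the loss rule errs with probability at most
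$$\Big(\int e^Sd\mu_\pi\int e^{-S}d\mu'_\pi\Big)^T\le\Phi(S,\pi)^{2T}\le r^{2T}.$$
At $\pi^*$, the data distributions under the two orderings have affinity $\rho_\varepsilon^{2T}$. For any two probability densities, the Cauchy–Schwarz inequality gives $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$. So the two error probabilities of any rule sum to at least $\rho_\varepsilon^{4T}/2$. ∎

### Proof of Proposition 3.3

Write $c^*=c(\Gamma(P))$. On the compact set $\{(x,P):d(x,\Gamma(P))\ge\varepsilon\}$, the function
$$\max\{c(x)-c^*,\,-g(x,P)\}$$
is continuous. It is positive by uniqueness of the minimizer, so it is at least some $\gamma>0$.

Since $g(\Gamma(P),P)\ge0$, we have $S_n(\Gamma(P),P)\le-e^{-nc^*}/n$. If $g(x,P)\le-\gamma$ and $n>1/\gamma$, then $S_n(x,P)>0$. Otherwise $c(x)\ge c^*+\gamma$, and
$$S_n(x,P)\ge-e^{-nc^*}e^{-n\gamma}(\|g\|_\infty+1)>-e^{-nc^*}/n$$
as soon as $ne^{-n\gamma}(\|g\|_\infty+1)<1$. ∎

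### Proof of Proposition 3.4

Let $\omega=e^{2\pi i/3}$ and $\beta=e^{\pi i/3}$. Consider the six vectors
$$m_{j,+}=(\omega^j\beta,\ \beta),\qquad m_{j,-}=(\omega^j\bar\beta,\ \bar\beta),\qquad j\in\mathbb Z/3\mathbb Z .$$
Choose five affinely independent points of $\mathbb C^2=\mathbb R^4$ whose convex hull contains them. A distribution on these points is determined by its mean.

Let $\mathcal K$ be the set of such distributions with $\operatorname{Re}\mathbb E[W]\ge1/2$, and let $\mathsf A$ be a closed disc containing $\Gamma(\mathcal K)$. The class $\mathcal K$ is compact and convex, $\Gamma$ is continuous on it, and $xW-U$ is a strict identification function.

Draw a state $(j,\pm)$ uniformly. Let $F\in\mathcal K$ have mean $m_{j,\pm}$, so that $X=\omega^j$, and let $X'=\omega^{j\pm1}$. Then $|X'-X|=\sqrt3$, and both forecasts are uniform on the cube roots of unity.

Given $X=\omega^j$, the outcome has mean
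$$\tfrac12(m_{j,+}+m_{j,-})=(\omega^j/2,\ 1/2).$$
Given $X'=\omega^j$, it has mean $\frac12(m_{j-1,+}+m_{j+1,-})$. This is the same vector, because $\omega^{-1}\beta=\bar\beta$ and $\omega\bar\beta=\beta$. The two conditional distributions therefore coincide. So the rival mimics, and Theorem 3.2(a) applies. ∎

## S.2 Technical Lemmas and Their Proofs

In this section $\mathcal K$ is a compact convex class and $\Gamma:\mathcal K\to\mathbb R$ satisfies betweenness. In particular, all its weak and strict sublevel and superlevel sets are convex.

**Lemma S.1.** *$\Gamma$ is of the first Baire class if and only if there are no $a<b$ and nonempty closed convex $C\subseteq\mathcal K$ in which $\{\Gamma\le a\}\cap C$ and $\{\Gamma\ge b\}\cap C$ are both dense.*

*Proof.* If $\Gamma$ is of the first Baire class, these are disjoint $G_\delta$ subsets of the compact metrizable space $C$. By Baire's theorem they are not both dense.

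For the converse, fix $a<b$ and define closed convex sets by transfinite recursion. Let $C_0=\mathcal K$, and take intersections at limit ordinals. If $C_\xi$ is nonempty, the closure of at least one of $\{\Gamma\le a\}\cap C_\xi$ and $\{\Gamma\ge b\}\cap C_\xi$ is a proper subset of $C_\xi$. Take such a closure as $C_{\xi+1}$.

Since $\mathcal K$ has a countable base, this strictly decreasing sequence reaches the empty set at a countable ordinal. The layers $C_\xi\setminus C_{\xi+1}$ thus form a countable partition of $\mathcal K$ into $F_\sigma$ sets. Each layer misses $\{\Gamma\le a\}$ or misses $\{\Gamma\ge b\}$.

The union of the layers that miss $\{\Gamma\ge b\}$ is an $F_\sigma$ set containing $\{\Gamma\le a\}$ and contained in $\{\Gamma<b\}$. Taking the union over rationals $a<b<q$ shows that $\{\Gamma<q\}$ is $F_\sigma$. The argument for $\{\Gamma>q\}$ is symmetric. ∎

The next lemma extends betweenness to arbitrary mixtures. Its first step adapts Choquet's localization argument (Phelps, 2001, Chapter 14). For affine functions one finishes by discarding a remainder of small mass. That fails here, because a component of arbitrarily small weight may determine $\Gamma$, as it does for the upper endpoint. We use a category argument instead.

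**Lemma S.2.** *Let $\Gamma$ be of the first Baire class, and let $\nu$ be a probability measure on $\mathcal K$. If $\Gamma\le c$ $\nu$-a.e., then $\Gamma(\bar\nu)\le c$. The same holds with both inequalities reversed.*

*Proof.* The second statement follows from the first applied to $-\Gamma$. Fix $b>c$.

*Step 1.* Call a Borel set *good* if every probability measure carried by it has its barycenter in $\{\Gamma<b\}$. We show that every Borel set $E$ with $\nu(E)>0$ contains a good set of positive measure.

Let $D$ be the support of the restriction of $\nu$ to $E$, and let $C=\overline{\mathrm{conv}}\,D$. The set $\{\Gamma\le c\}\cap C$ is convex and its closure contains $D$, so it is dense in $C$. By Lemma S.1, the closure $C'$ of $\{\Gamma\ge b\}\cap C$ is a proper closed convex subset of $C$. Hence there is $P_0\in D\setminus C'$.

By separation, there is $v\in C_b$ with $v(P_0)>1$ and $v\le0$ on $C'$. The set $E\cap D\cap\{P:v(P)\ge1\}$ has positive measure, since $P_0\in D$. The barycenter of any probability measure carried by this set lies in $C$ and satisfies $v\ge1$. It therefore lies in $C\setminus C'$, where $\Gamma<b$. So the set is good.

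*Step 2.* A maximal disjoint family of good sets of positive measure is countable, say $E_1,E_2,\dots$. By Step 1 it covers $\mathcal K$ up to a null set. Let
$$G=\{g\in L^2(\nu):0\le g\le1\},$$
with the weak topology of $L^2(\nu)$. This space is compact and metrizable. For $g\in G\setminus\{0\}$ put
$$Q_g=\frac{\int g(P)\,P\,\nu(dP)}{\int g\,d\nu}\in\mathcal K .$$
The map $g\mapsto Q_g$ is continuous, and $\{\Gamma\le b\}$ is $G_\delta$ in $\mathcal K$. Hence
$$H=\{g\in G\setminus\{0\}:\Gamma(Q_g)\le b\}$$
is $G_\delta$ in $G$.

If $g\ne0$ vanishes outside finitely many of the $E_i$, then $Q_g$ is a finite mixture of points of $\{\Gamma<b\}$, so $g\in H$. Such functions are dense in $G$. Thus $H$ is a dense $G_\delta$, and so is its image under the homeomorphism $g\mapsto1-g$.

By Baire's theorem there is $g$ with both $g\in H$ and $1-g\in H$. Now $\bar\nu$ is a mixture of the two distributions $Q_g$ and $Q_{1-g}$, so betweenness gives $\Gamma(\bar\nu)\le b$. Let $b\downarrow c$. ∎

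Separating at each threshold in turn would give hyperplanes that may cross inside $\mathcal K$. The last lemma shows that they can be chosen in order.

**Lemma S.3.** *Let $t_1<\dots<t_k$, with $k\ge2$. Let $A_j,B_j\subseteq\mathcal K$ be compact convex sets, possibly empty, with $\Gamma\le t_j$ on $A_j$ and $\Gamma>t_j$ on $B_j$. Then there are $v_1,\dots,v_k\in C_b$ such that*
$$v_j(P)>0\ \text{ for } P\in A_j,\qquad v_j(P)<0\ \text{ for } P\in B_j,$$
*and $v_1(P)<\dots<v_k(P)$ for all $P\in\mathcal K$.*

*Proof.* We work with $k$-tuples of signed measures, and write $e_jP$ for the tuple with $P$ in position $j$ and zeros elsewhere. Let $Z$ be the convex hull of the finitely many compact convex sets
$$\{e_jP:P\in A_j\},\qquad\{-e_jP:P\in B_j\},\qquad\{e_{j+1}P-e_jP:P\in\mathcal K\}\ \ (j<k).$$
Then $Z$ is compact. If $0\notin Z$, some continuous linear functional $(v_1,\dots,v_k)\in C_b^k$ is strictly positive on $Z$, which is the assertion.

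Suppose that $0\in Z$. Then there are nonnegative multiples $a_j$, $b_j$, $c_j$ of elements of $A_j$, $B_j$, $\mathcal K$ respectively, not all zero, such that
$$a_j+c_{j-1}=b_j+c_j=:m_j,\qquad j=1,\dots,k,\qquad c_0=c_k=0 .$$
Here $a_j$ or $b_j$ is zero if the corresponding set is empty. Extend $\Gamma$ to positive multiples of elements of $\mathcal K$ by normalizing.

We show by induction that for each $j$, the measures $m_j$ and $c_j$ are each either zero or have $\Gamma\le t_j$. Each of $a_j$ and $c_{j-1}$ is zero or has $\Gamma\le t_j$, so the same is true of $m_j$ by betweenness. Suppose that $c_j\neq0$ and $\Gamma(c_j)>t_j$. Since $b_j$ is zero or has $\Gamma>t_j$, betweenness would give $\Gamma(m_j)>t_j$, a contradiction. This completes the induction.

Now let $j$ be the largest index with $m_j\ne0$. Then $c_j=0$, because either $j=k$ or $m_{j+1}=0$. Hence $m_j=b_j$ and $\Gamma(m_j)>t_j$, which contradicts the induction. So $0\notin Z$. ∎
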